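\documentclass[compsoc,conference,a4paper,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\begin{document}
\title{Convergence of the generalized iterative Bayesian update
on a finite alphabet from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
The generalized iterative Bayesian update (GIBU) estimates the distribution of
sensitive data when each user chooses a privacy mechanism freely. The main
theorem of ElSalamouny and Palamidessi says that GIBU returns a maximum
likelihood estimate (MLE). In this paper we give a short and self-contained
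proof in their setting: a finite alphabet of secrets, arbitrary mechanisms, and
an initial distribution with full support. The theorem has to be read in the
limit of vanishing stopping tolerance, since an MLE may never be reached in
finitely many steps. The simplest earlier proof that we know combines the
Karush--Kuhn--Tucker conditions with Jensen's inequality, and uses a further
lemma to show that the likelihood never decreases. We replace all three by the
computation of one expectation. The resulting inequality gives the convergence
of the estimates, the monotonicity of the likelihood, the known $1/t$ rate for
the likelihood, and the behavior of the stopping rule.
\end{abstract}

\section{Introduction}

Under local privacy, a data collector sees only noisy reports, and has to infer
from them how the underlying secrets are distributed. A standard tool for this
task is the iterative Bayesian update \cite{AA}. ElSalamouny and Palamidessi
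extended it to users who apply different mechanisms \cite{EP20}, and later gave
a scalable form of this extension, GIBU \cite{EP22}. Theorem~1 of \cite{EP22}
says that GIBU returns an MLE. No proof is printed there, but the iteration is
a regrouping of the one in \cite{EP20}. That paper proves convergence by
extending Wu's theory of expectation-maximization \cite{Wu} to the boundary of
the parameter space. It also shows why care is needed: an MLE may have zero
components, and there may be many MLEs.

The same iteration appears in rate-distortion theory \cite{Cs}, portfolio
selection \cite{Co} and emission tomography \cite{VSK}, and its convergence is
classical \cite{Cs,CT,VSK,Iu}. The simplest proof that we know is due to Zhao
\cite{Zh}, and recent work still follows its pattern \cite{MBM}. It shows that
the Kullback--Leibler divergence between an MLE $\vphi$ and the current
estimate drops at each step by at least the current likelihood gap. This
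requires knowing beforehand that the update leaves $\vphi$ unchanged, which is
obtained from the Karush--Kuhn--Tucker (KKT) conditions. The monotonicity of
the likelihood is a separate lemma, due to Cover \cite{Co}.

In this paper we measure the divergence from the \emph{update} of $\vphi$
instead of from $\vphi$ itself. The basic inequality then holds for every
competitor $\vphi$ of finite log-likelihood, and follows from one expectation.
No optimality conditions are needed, and monotonicity becomes the special case
in which the competitor is the previous estimate. Table~\ref{tab:steps} lists
the steps of the two proofs.

\begin{table}[h]
\centering
\caption{Steps of the two proofs}
\label{tab:steps}
\begin{tabular}{@{}lll@{}}
\toprule
 & Zhao \cite{Zh} & This paper\\
\midrule
An MLE is a fixed point & KKT (Lemma 1) & not needed\\
Bound on the gap & Jensen (Lemma 3) & Lemma~\ref{lem:key}\\
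Monotonicity & Jensen (Lemma 2) & a case of Lemma~\ref{lem:key}\\
Telescoping, subsequence & used & used\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove that GIBU converges to an MLE, for a finite alphabet of secrets
and any full-support start, using only $\log u\le u-1$, continuity, and the
compactness of the simplex. Boundary and non-unique MLEs need no separate
treatment.
\item By one substitution in the same inequality, we show that the likelihood
never decreases, that the algorithm stops for every tolerance $\delta>0$, and
that its output tends to an MLE as $\delta\to0$.
\end{itemize}
The contribution is the simplification. The convergence and the rate are known,
and the inequality can also be derived by the methods of \cite{Cs,CT}, as we
explain in Section~\ref{sec:eval}.

\section{Preliminaries}

Logarithms are natural. Let $\alpha,\beta$ be distributions on a finite set,
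with $\beta_x>0$ whenever $\alpha_x>0$. Their Kullback--Leibler divergence is
\[
\KL{\alpha}{\beta}=\sum_{x:\,\alpha_x>0}\alpha_x\log\frac{\alpha_x}{\beta_x}.
\]
Applying $\log u\le u-1$ to $u=\sqrt{\beta_x/\alpha_x}$ gives the standard
bound
\begin{equation}\label{eq:gibbs}
\begin{split}
\KL{\alpha}{\beta}&\ge 2-2\sum_x\sqrt{\alpha_x\beta_x}\\
&=\sum_x\bigl(\sqrt{\alpha_x}-\sqrt{\beta_x}\bigr)^2 .
\end{split}
\end{equation}
Thus the divergence is non-negative, and vanishes only if $\alpha=\beta$. For
fixed $\alpha$, it tends to $0$ if and only if $\beta\to\alpha$, by continuity
in one direction and by (\ref{eq:gibbs}) in the other.

\section{Local privacy model}

We use the model of \cite{EP22}. The secrets of $n$ users lie in a finite
alphabet $\calx$. A mechanism $A$ reports $z$ on the secret $x$ with
probability $A_{xz}$. It is used by $n^A$ users, of whom a fraction $q^A_z$
report $z$. Different mechanisms may have different alphabets of observables.

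Let $j$ range over the finitely many pairs $(A,z)$ that occur in the data. For
$j=(A,z)$ and a distribution $\vphi$ on $\calx$, put
\[
w_j=\frac{n^A}{n}q^A_z,\quad a_{xj}=A_{xz},\quad
m_j(\vphi)=\sum_{x}\phi_xa_{xj}.
\]
The weights $w_j$ are positive and sum to $1$. Since $j$ was observed,
$a_{xj}>0$ for at least one $x$. The normalized log-likelihood is
\[
\call(\vphi)=\sum_j w_j\log m_j(\vphi),
\]
and we write $\calc$ for the set of distributions with $\call(\vphi)>-\infty$.
The function $\call$ is continuous from the simplex to $[-\infty,0]$, and it is
finite at the uniform distribution. It therefore attains a finite maximum
$\call^*$. An \emph{MLE} is a distribution at which this maximum is attained.

\section{Generalized iterative Bayesian update}

For $\vphi\in\calc$, draw $j$ according to $w$, and then draw $x$ from the
posterior given $j$ under the prior $\vphi$. The pair has the distribution
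\begin{equation}\label{eq:joint}
P_{\vphi}(x,j)=w_j\,\frac{\phi_xa_{xj}}{m_j(\vphi)}.
\end{equation}
Its $j$-marginal is $w$. Its $x$-marginal is, by definition, the \emph{update}
$\vphi^+$ of $\vphi$:
\begin{equation}\label{eq:update}
\phi^+_x=\sum_j w_j\,\frac{\phi_xa_{xj}}{m_j(\vphi)}.
\end{equation}
Note that the update is continuous on $\calc$.

GIBU \cite[Algorithm~1]{EP22} takes a full-support distribution $\vtheta^0$ and
a tolerance $\delta>0$. It computes $\vtheta^{t+1}=(\vtheta^t)^+$, and returns
$\vtheta^t$ for the first $t\ge1$ such that
$|\call(\vtheta^t)-\call(\vtheta^{t-1})|<\delta$. We regard $\vtheta^t$ as
defined for all $t\ge0$, regardless of this test.

To allow zero entries in the mechanisms, let $S$ be the set of secrets $x$ with
$a_{xj}>0$ for some $j$. By (\ref{eq:update}), every update vanishes outside
$S$. Moreover, if $\vphi$ is positive on $S$, then $\vphi\in\calc$ and
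$\vphi^+$ is positive on $S$. Hence every $\vtheta^t$ is in $\calc$ and is
positive on $S$, and $\KL{\vphi^+}{\vtheta^t}$ is finite for all
$\vphi\in\calc$.

\begin{theorem}\label{thm:main}
Let $\calx$ be finite, let $\vtheta^0$ have full support, and put
$c=\log(1/\min_x\theta^0_x)$. Then, for arbitrary mechanisms:
\begin{enumerate}
\item[(a)] The sequence $\vtheta^t$ converges to an MLE $\hat\vtheta$.
\item[(b)] The sequence $\call(\vtheta^t)$ is non-decreasing, and
$\call^*-\call(\vtheta^t)\le c/(t+1)$.
\item[(c)] For every $\delta>0$, GIBU stops within $1+c/\delta$ iterations. Its
output tends to $\hat\vtheta$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

This is the precise form of \cite[Theorem~1]{EP22}. The underlying result
\cite[Theorem~5]{EP20} is also a statement about the limit, and the limit
cannot be avoided. For example, let $\calx=\{1,2\}$, and suppose that a single
user reports $1$ through the mechanism
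\[
A=\begin{bmatrix}3/4&1/4\\ 1/4&3/4\end{bmatrix}.
\]
Then $\call(\vphi)=\log(1/4+\phi_1/2)$, so the only MLE is $(1,0)$. But every
$\vtheta^t$ is positive on $S=\calx$, so no $\delta>0$ gives an exact MLE.

\section{Convergence by updating the competitor}

\subsection{The inequality}

\begin{lemma}\label{lem:key}
For every $\vphi\in\calc$ and every $t\ge0$,
\[
\call(\vphi)-\call(\vtheta^t)\le
\KL{\vphi^+}{\vtheta^t}-\KL{\vphi^+}{\vtheta^{t+1}}.
\]
\end{lemma}

\begin{proof}
Draw $(x,j)$ from $P_{\vphi}$. Then $x\in S$, so the ratio
\[
R=\frac{m_j(\vphi)}{m_j(\vtheta^t)}\cdot\frac{\theta^t_x}{\theta^{t+1}_x}
\]
is positive and finite. In its expectation $m_j(\vphi)$ cancels, and
(\ref{eq:update}) gives
\[
\E[R]=\sum_{x\in S}\frac{\phi_x}{\theta^{t+1}_x}
\sum_j w_j\frac{\theta^t_xa_{xj}}{m_j(\vtheta^t)}
=\sum_{x\in S}\phi_x\le1 .
\]
Hence $\E[\log R]\le\E[R]-1\le0$. Since the marginals of $P_{\vphi}$ are $w$
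and $\vphi^+$, this reads
\[
\call(\vphi)-\call(\vtheta^t)
-\sum_{x\in S}\phi^+_x\log\frac{\theta^{t+1}_x}{\theta^t_x}\le0,
\]
which is the claim.
\end{proof}

\subsection{An MLE as the competitor}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\vphi$ be any MLE, and put $d_t=\KL{\vphi^+}{\vtheta^t}\ge0$.
Lemma~\ref{lem:key} gives
\[
0\le\call^*-\call(\vtheta^t)\le d_t-d_{t+1}.
\]
So $d_t$ is non-increasing, and
\begin{equation}\label{eq:sum}
\sum_{t\ge0}\bigl(\call^*-\call(\vtheta^t)\bigr)\le d_0\le c .
\end{equation}
In particular $\call(\vtheta^t)\to\call^*$.

By compactness, some subsequence $\vtheta^{t_k}$ converges. Its limit
$\hat\vtheta$ is an MLE by continuity, so we may take $\vphi=\hat\vtheta$
above. Then $\vtheta^{t_k+1}\to\vphi^+$, so $d_{t_k+1}\to0$. As $d_t$ is
non-increasing, $d_t\to0$. By (\ref{eq:gibbs}) the whole sequence $\vtheta^t$
converges, and its limit must be $\hat\vtheta$.
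\end{proof}

\subsection{The previous estimate as the competitor}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
For $t\ge1$ take $\vphi=\vtheta^{t-1}$, so that $\vphi^+=\vtheta^t$.
Lemma~\ref{lem:key} becomes
\begin{equation}\label{eq:ascent}
\Delta_t:=\call(\vtheta^t)-\call(\vtheta^{t-1})
\ge\KL{\vtheta^t}{\vtheta^{t+1}}\ge0 .
\end{equation}
So the likelihood never decreases, and each of the first $t+1$ terms of the sum
in (\ref{eq:sum}) is at least $\call^*-\call(\vtheta^t)$. This proves (b).

The increments $\Delta_t$ sum to $\call^*-\call(\vtheta^0)\le c$. Hence at most
$c/\delta$ of them are $\ge\delta$, which bounds the stopping time. If they are
all positive, the stopping time tends to infinity as $\delta\to0$, and the
output tends to $\hat\vtheta$ by (a). Otherwise, let $s$ be the first index
with $\Delta_s=0$. For all small enough $\delta$ the output is $\vtheta^s$. By
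(\ref{eq:ascent}) we have $\vtheta^{s+1}=\vtheta^s$, so the sequence is
constant from $s$ on, and $\vtheta^s=\hat\vtheta$. This proves (c).
\end{proof}

\section{Evaluation of the proof}\label{sec:eval}

\subsection{Relative to proofs through a fixed point}

When $\vphi$ is an MLE, Lemma~\ref{lem:key} with $\vphi$ in place of $\vphi^+$
is inequality (18) of Zhao \cite{Zh}. As noted there, Iusem \cite{Iu} had
obtained such a recursion for normalized matrices from the joint convexity of
the divergence. Zhao applies Jensen's inequality, for each $x$ in the support
of $\vphi$, with the weights $w_ja_{xj}/m_j(\vphi)$. These weights sum to $1$
for all such $x$ exactly when $\vphi^+=\vphi$, and this is where the KKT
conditions enter. One could instead deduce $\vphi^+=\vphi$ from Cover's
inequality \cite{Co},
\[
\call(\vphi^+)-\call(\vphi)\ge\KL{\vphi^+}{\vphi},
\]
but convergence would still rest on two separate lemmas.

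In our proof the weights are the probabilities (\ref{eq:joint}), which sum to
$1$ for every $\vphi\in\calc$. Part (a) therefore uses neither the fixed-point
property nor monotonicity. In parts (b) and (c), the role of Cover's inequality
is played by (\ref{eq:ascent}), which needs no further computation. The
telescoping and subsequence arguments are the classical ones \cite{Cs,CT,Zh},
except that we shift the subsequence by one step.

\subsection{Relative to alternating minimization}

The proofs of Csisz\'ar \cite{Cs} and of Csisz\'ar and Tusn\'ady \cite{CT} also
avoid the KKT conditions. They rewrite the problem as the minimization of a
function of two variables, identify the iteration with alternate minimization
in each variable, and establish a relation for each half-step (the three-point
and four-point properties of \cite{CT}). The idea of comparing the estimates
with an arbitrary joint distribution through its marginal is theirs.

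Lemma~\ref{lem:key} is implicit in that approach. It follows by combining the
identity
\begin{align*}
\call(\vphi)-\call(\vtheta^t)={}&\KL{\vphi^+}{\vtheta^t}-\KL{\vphi^+}{\vphi}\\
&-\KL{P_{\vphi}}{P_{\vtheta^t}}
\end{align*}
with $\KL{\vphi^+}{\vphi}\ge0$ and the data processing inequality
$\KL{P_{\vphi}}{P_{\vtheta^t}}\ge\KL{\vphi^+}{\vtheta^{t+1}}$. The line
$\E[R]\le1$ replaces this identity and both inequalities, and it needs no
auxiliary optimization problem. We do not know of an earlier proof that obtains
both convergence and monotonicity from this one computation.

\subsection{Relative to other analyses}

The authors of \cite{AKL,CL} obtain a $1/t$ rate by viewing the iteration as
mirror descent on a surrogate function, and then using relative smoothness.
Another route uses the convexity of the logarithm of the gradient
\cite{CCLY,LCL}. It bounds the gap at the average of the estimates, which does
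not by itself give Theorem~\ref{thm:main}(a). These analyses, like the general
theorem of \cite{EP20}, cover further problems that we do not address.

\section{Conclusion}

We have proved that GIBU converges to an MLE on a finite alphabet of secrets,
for arbitrary mechanisms and any full-support start. The proof rests on one
inequality, in which the divergence is measured from the update of a
competitor. Taking an MLE as the competitor gives the convergence. Taking the
previous estimate gives the monotonicity of the likelihood, and with it the
rate and the analysis of the stopping rule.

\end{document}
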